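\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Look}{\mathsf{Look}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eapp}{\epsilon_{\rm app}}

\title{A Federation Can Be Faster Than the Sum of Its Parts:\\ Multi-Speed Lookahead and the Minimax Time of\\ Federated Policy Gradient}
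\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous federated policy gradient, agent $i$ needs time $t_i$ to return one stochastic gradient. In the known guarantees for this model, the speeds of the agents at best add up. We ask whether fast and slow agents can complement each other, and show that they can once the return has a Lipschitz Hessian, which is the property behind lookahead updates. Let $T(n)$ be the time in which the federation can collect $n$ gradients. We prove that, up to logarithmic factors, the minimax time for finding an $\epsilon$-stationary point from stochastic gradients is
\[
\epsilon^{-7/4}\sup_{1\le n\le\epsilon^{-2}}\frac{T(n)}{n^{1/8}}
\]
for every number of agents and all speeds. For global convergence under weak gradient domination, the prefactor becomes $\epsilon^{-3/4}$. This improves both the best upper bound and the best lower bound, and our lower bound covers all randomized algorithms that see only gradients. In particular, one fast agent and a crowd of slow agents may each need time $\epsilon^{-7/2}$ alone, but only $\epsilon^{-105/32}$ together. The gain $\epsilon^{-7/32}$ is the largest possible. It is also the largest possible gain over synchronous training on the best fixed subset of agents. The algorithm gives long lookaheads to small, fast batches and short lookaheads to large, slow ones, and combines them through a multilevel linear solver.
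\end{abstract}

\section{Introduction}

In federated policy gradient (FedPG), $N$ agents collect trajectories in copies of one environment and send stochastic policy gradients to a server. When their computation times $t_1,\dots,t_N$ differ, a synchronous round lasts as long as its slowest member. \citet{lan} remove this waiting with AFedPG, an asynchronous method in which each gradient is sampled at a \emph{lookahead} policy. Their time per gradient is $\bar t=(\sum_i1/t_i)^{-1}$, so the speeds $1/t_i$ add up. \citet{tsr} refine this with Rennala NIGT, whose guarantee automatically omits agents that are too slow. They also prove a lower bound, and leave a polynomial gap between the two.

These guarantees attach no value to having \emph{different} speeds. If the agents are split into two groups, one of the groups has the guarantee of the whole federation up to a constant factor. When only the gradient is Lipschitz, this reflects the true complexity \citep{tr}, and synchronous training on the right subset of agents is optimal up to a logarithm \citep{bt}. Lookahead, however, relies on a Lipschitz Hessian, and it has a free parameter: how far to look. This suggests the following question.

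\emph{Can fast and slow agents do different jobs, so that together they are polynomially faster than either group, and than any synchronous subset? If so, by how much?}

They can. The difference between the gradients at a lookahead policy and at the current policy measures curvature. With $n$ samples and lookahead length $h$, this measurement has bias of order $h$ and noise of order $1/(h\sqrt n)$. A few fast agents can therefore supply many rough measurements by looking far ahead. A large slow group can supply occasional precise ones by looking a short way ahead.

\textbf{Challenges:} Accelerated iterations amplify errors, and the errors in rough measurements are biased. Correcting them by nesting accelerated solvers loses a factor at each of logarithmically many levels, which is too much. The Hessian may also be indefinite, and rough measurements may conceal this. Finally, the known lower bounds treat the two extremes of noise and of sequential depth, whereas the hardest instance for a mixed federation can lie in between.

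\begin{table}[t]
\centering\small
\caption{Time to find an $\epsilon$-stationary point from stochastic gradients, without constants and logarithms. The first three rows restate Table~1 of \citet{tsr}. In the last column, one agent has time $1$ and $\lceil\epsilon^{-2}\rceil$ agents have time $\epsilon^{-7/4}$.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
& Arbitrary speeds & All $t_i=1$ & Leader and crowd\\
\midrule
AFedPG & $\bar t\,(N^{7/3}\epsilon^{-7/3}+\epsilon^{-7/2})$ & $N^{4/3}\epsilon^{-7/3}+\epsilon^{-7/2}/N$ & $\epsilon^{-216/32}$\\
Rennala NIGT & $\epsilon^{-2}\,T(\epsilon^{-3/2})$ & $\epsilon^{-2}+\epsilon^{-7/2}/N$ & $\epsilon^{-112/32}$\\
Earlier lower bound & $\epsilon^{-3/2}\,T(\epsilon^{-2})$ & $\epsilon^{-3/2}+\epsilon^{-7/2}/N$ & $\epsilon^{-104/32}$\\
\midrule
\textbf{Ours (upper and lower)} & $\epsilon^{-7/4}\sup_{1\le n\le\epsilon^{-2}}T(n)\,n^{-1/8}$ & $\epsilon^{-7/4}+\epsilon^{-7/2}/N$ & $\epsilon^{-105/32}$\\
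\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Contributions}

\begin{enumerate}[leftmargin=7mm]
\item \textbf{Minimax time:} We determine the optimal time for arbitrary speeds up to logarithmic factors (Table~\ref{tab}). We do so both for first-order stationary points (FOSP, Theorem~\ref{thm:fosp}) and for global convergence (Theorem~\ref{thm:global}).
\item \textbf{The value of mixing speeds:} The gain over the better of two groups, or over the best synchronous subset, can be $\epsilon^{-7/32}$ and cannot be polynomially larger (Corollary~\ref{cor}).
\item \textbf{Multi-speed lookahead:} We solve a linear system at the accelerated rate, with polylogarithmic overhead, from matrix--vector products with adversarial errors. A level that is four times more accurate is called about half as often (Lemma~\ref{lem:solver}). A duality argument handles indefinite Hessians.
\item \textbf{A hard instance for every batch size:} We construct a family of instances that interpolates between the noise-dominated and the depth-dominated regimes, and that is hard for all randomized algorithms.
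\end{enumerate}

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\widetilde\cO,\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms, and $\asymp$ means equality up to constant factors. No hidden factor depends on $N$, on the $t_i$, or on the dimension.

\section{Related Work}

\textbf{Lookahead and policy gradient:} Sampling at an extrapolated point is due to \citet{arnold}. \citet{cm} used it to obtain $\epsilon^{-7/2}$ sample complexity, and \citet{fat} carried it over to policy gradient with global complexity $\epsilon^{-5/2}$. AFedPG and Rennala NIGT are distributed versions of this scheme. Finite differences of gradients are a standard substitute for Hessian--vector products \citep{neon}, and stochastic Newton methods commonly use separate batch sizes for gradient and curvature \citep{trip}. Methods that reweight trajectories or sample Hessians use a richer interface than AFedPG and need only $\epsilon^{-3}$ trajectories; see \citet{fat} and \citet{pacz}. We keep the interface of AFedPG.

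\textbf{Time complexity with heterogeneous agents:} The fixed-time model comes from \citet{mish}. With only a Lipschitz gradient, the optimal time is $\epsilon^{-2}T(\epsilon^{-2})$ \citep{tr}. \citet{mvr} improve on this when one sample can be evaluated at two points. The closest work is \citet{tsr}. Their lower bound is the term $n=\epsilon^{-2}$ of our formula.

\textbf{Lower bounds:} We build on the chain functions and random rotations of \citet{carmonlb}, the probabilistic chains of \citet{arj}, and the conversion of such chains into time bounds by \citet{tr}. \citet{zhou} proved the noiseless bound $\epsilon^{-7/4}$ by replacing each link of a chain with a quadratic path. \citet{zhang} and \citet{zss} proved that rate for randomized methods. It corresponds to the term $n=1$ of our formula. We take the idea of path blocks from \citet{zhou}. What we add is to saturate the path forces at the level that the Lipschitz Hessian allows, which determines how well noise can hide each link.

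\textbf{Multilevel solvers:} Our solver borrows recursive Chebyshev preconditioning \citep{amli,st} and summation over levels \citep{bpx}. Products of varying accuracy appear in inexact Krylov methods \citep{ss}. Running a convex method and turning its failure into negative curvature is the strategy of \citet{guilty}.

\section{Problem Setup}

\textbf{Policy gradient:} A policy $\pi_\theta$, $\theta\in\R^d$, acts in a Markov decision process with reward $\mathcal R$ and discount $\gamma$. Its return is $J(\theta)=\E\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)$, and the optimal return is $J^\star\ge\sup_\theta J(\theta)$. A trajectory $\tau$ of $\pi_\theta$ yields the unbiased estimate
\[
g(\theta,\tau)=\sum_{t\ge0}\nabla\log\pi_\theta(a_t|s_t)\sum_{h\ge t}\gamma^h\mathcal R(s_h,a_h)
\]
of $\nabla J(\theta)$. As in \citet{lan} and \citet{tsr}, the analysis uses only the Lipschitz constants $L_g$ and $L_h$ of $\nabla J$ and $\nabla^2J$, a variance bound $\sigma^2$, and a bound $\Delta$ on the initial gap (Assumption~\ref{as:main}). An \emph{instance} is any objective, estimator and starting point $\theta_0$ with these properties.

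\textbf{Federation:} At any moment, the server may send a parameter $\theta$ to an idle agent $i$. After time $t_i>0$ it receives a fresh sample of $g(\theta,\tau)$, and nothing else. The server knows the constants and the $t_i$, and may use any randomized rule to choose its queries and its output. As in \citet{lan}, computation at the server takes no time.

\begin{definition}(Collection time) For real $n>0$, let
\[
T(n)\coloneqq\min\Big\{t\ge0:\ \sum_{i=1}^N\lfloor t/t_i\rfloor\ge n\Big\}.
\]
\end{definition}
This function is nondecreasing, and
\begin{equation}\label{eq:T}
T(n)\ge\bar t\,n,\qquad T(kn)\le\lceil k\rceil\,T(n)\quad\text{for all }k>0.
\end{equation}
For sorted times, $T(n)\asymp\min_m(n+m)/\sum_{i\le m}t_i^{-1}$, which is the form used by \citet{tsr}.

\section{Proposed Multi-Speed Lookahead}

Fix a target $\epsilon$ and a small failure parameter $\beta$. Define a curvature scale and a step radius by
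\[
\mu\coloneqq\sqrt{L_h\epsilon},\qquad r\coloneqq\frac{\mu}{4L_h},\qquad\text{so that}\quad\mu r=\frac\epsilon4,\quad \mu r^2=\frac{\epsilon^{3/2}}{16\sqrt{L_h}}.
\]
Let $\theta$ be the current parameter and $H\coloneqq-\nabla^2J(\theta)$. Each iteration tries to solve the regularized Newton system $(H+2\mu I)z=\nabla J(\theta)$.

\textbf{Batches at the agents:} The routine $\Est(\theta',e)$ estimates $\nabla J(\theta')$ to accuracy $e$ by the median rule of \citet{ny}. It collects $\lceil8\ln(1/\beta)\rceil$ groups of $\lceil36\sigma^2/e^2\rceil$ gradients as fast as possible. It returns a group mean that is within $2e/3$ of more than half of the group means, or $0$ if there is none. Small batches thus involve only the fastest agents.

\textbf{Speed-adaptive lookahead:} To measure $Hv$ with error $\delta\|v\|$, we use
\begin{equation}\label{eq:look}
\Look(v,\delta)\coloneqq\frac{\|v\|}{h}\Big[\Est\Big(\theta,\frac{\delta h}4\Big)-\Est\Big(\theta+h\frac v{\|v\|},\frac{\delta h}4\Big)\Big],\qquad h\coloneqq\frac\delta{L_h},
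\end{equation}
with $\Look(0,\delta)\coloneqq0$. A larger $\delta$ means a longer lookahead and a smaller batch.

\textbf{Multilevel solver at the server:} Let $\ell$ be the least integer with $\Lambda\coloneqq4^\ell\mu\ge L_g+\mu$. Set
\begin{equation}\label{eq:par}
w\coloneqq\ell+4,\quad j_0\coloneqq\lceil\log_2(2048w^3)\rceil,\quad n_0\coloneqq240w^2,\quad\eta\coloneqq\frac1{100w},\quad c_0\coloneqq\frac{\eta}{4w\,4^{j_0}}.
\end{equation}
For $0\le j\le\ell$, let $\lambda_j\coloneqq4^{-j}$ and $\sM_j(v)\coloneqq(\Look(v,c_0\Lambda\lambda_j)+\mu v)/\Lambda$. This approximates the product with $A=(H+\mu I)/\Lambda$.

In Algorithm~\ref{alg:solver}, $\sS_j$ solves a system in $A+\lambda_jI$. The first two lines of $\sP_j$ apply the doubling formula for Chebyshev polynomials, so two calls reach a scale exactly four times smaller. The last line removes the errors in the large eigendirections, which would otherwise multiply from level to level. It runs $j_0$ levels lower and is therefore cheap.

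\begin{algorithm}[t]
\caption{Multilevel solver}
\label{alg:solver}
\begin{algorithmic}[1]
\STATE \textbf{procedure} $\sP_j(b)$ for $j\ge1$, where $\sP_0(b)\coloneqq b$
\STATE \quad $x_1\leftarrow2\sP_{j-1}(b)$
\STATE \quad $x_2\leftarrow x_1+2\sP_{j-1}(b-\sM_j(x_1))$
\STATE \quad \textbf{return} $x_2$ if $j<j_0$, and $x_2+\sS_{j-j_0}(b-\sM_j(x_2))$ otherwise
\STATE \textbf{procedure} $\sS_j(b)$
\STATE \quad $z_0\leftarrow0$
\STATE \quad \textbf{for} $k=0,\dots,n_0-1$ \textbf{do} \ $b_k\leftarrow b-\sM_j(z_k)-\lambda_jz_k$, \ $z_{k+1}\leftarrow z_k+\frac1w\sum_{i=0}^j\sP_i(b_k)$
\STATE \quad \textbf{return} $z_{n_0}$
\end{algorithmic}
\end{algorithm}

\textbf{Curvature test:} The solver is meant for $H\succeq-\mu I$, which may be false. The server records each call $\hat y=\Look(v,\delta)$ of the current iteration and forms the compact convex set
\[
\cK\coloneqq\{M=M^\top:\ \|M\|\le L_g,\ \ \|Mv-\hat y\|\le\delta\|v\|\text{ for all recorded }(v,\delta,\hat y)\}.
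\]
If some $M\in\cK$ satisfies $M\succeq-\mu I$, then the solver has performed a valid run for $M$, and this turns out to suffice. Otherwise $\max_{M\in\cK}\lambda_{\min}(M)<-\mu$, and the minimax theorem gives a matrix $X$ with
\begin{equation}\label{eq:X}
X\succeq0,\qquad\tr X=1,\qquad\tr(XM)<-\mu\quad\text{for all }M\in\cK.
\end{equation}
Deciding between these cases is a semidefinite program that needs no new samples. If $X=\sum_i\omega_ix_ix_i^\top$ is an eigendecomposition, a \emph{sample from $X$} is the unit vector $\sum_i\pm\sqrt{\omega_i}\,x_i$ with independent uniform signs.

Algorithm~\ref{alg:main} is the complete method. If $\cK$ is empty or no sample passes the test in line~\ref{line:test}, it stops and returns $\theta$.

\begin{algorithm}[t]
\caption{Multi-speed lookahead policy gradient}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initial parameter $\theta$; gap bound $\Delta$; target $\epsilon$.
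\FOR{$K\coloneqq\lfloor12\Delta/(\mu r^2)\rfloor+1$ iterations}
\STATE $\hat g\leftarrow\Est(\theta,\mu r/8)$
\STATE $z\leftarrow\sS_\ell(\hat g/\Lambda)$; call $\Look(z,c_0\mu)$; form $\cK$.
\IF{some $M\in\cK$ satisfies $M\succeq-\mu I$}
\STATE If $\|z\|\le r$, \textbf{return} $\theta+z$. Otherwise $\theta\leftarrow\theta+rz/\|z\|$.\label{line:ret}
\ELSE
\STATE Draw $\lceil220\ln(1/\beta)\rceil$ independent samples from a matrix $X$ satisfying \eqref{eq:X}.
\STATE Pick a sample $u$ with $\langle u,\Look(u,\mu/4)\rangle\le-3\mu/4$.\label{line:test}
\STATE Choose the sign of $u$ so that $\langle\hat g,u\rangle\ge0$, and set $\theta\leftarrow\theta+ru$.
\ENDIF
\ENDFOR
\STATE \textbf{return} $\theta$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\textbf{FOSP criterion:} The output satisfies $\|\nabla J(\theta)\|\le\epsilon$.

\textbf{Global criterion:} The output satisfies $J^\star-J(\theta)\le\epsilon+\eapp$. Here we also assume weak gradient domination with modulus $\nu$ and approximation error $\eapp$ (Assumption~\ref{as:dom}).

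The minimax times $\mathcal T_{\rm FOSP}$ and $\mathcal T_{\rm Global}$ are the infima of the deadlines by which, in every dimension, some algorithm meets the criterion with probability at least $2/3$ on every instance. Define
\[
\cW(\epsilon)\coloneqq\sup_{\mu\le\lambda\le L_g}\sqrt{\frac\lambda\mu}\ T\Big(\frac{\sigma^2L_h^2}{\lambda^4}\Big),
\qquad
t^\star(\epsilon)\coloneqq\sup_{1\le n\le\epsilon^{-2}}\frac{T(n)}{n^{1/8}} .
\]
For fixed $L_g,L_h,\sigma$ and small $\epsilon$, the substitution $n=\lambda^{-4}$ and \eqref{eq:T} give $\cW(\epsilon)\asymp\epsilon^{-1/4}t^\star(\epsilon)$.

\begin{theorem}\label{thm:fosp}
(FOSP) Consider the instances of Assumption~\ref{as:main}. There is an absolute constant $c>0$ such that, for all $N$, all $t_1,\dots,t_N$ and all $\epsilon\le c\min\{L_g^2/L_h,\ \Delta^{2/3}L_h^{1/3}\}$,
\[
c\,\frac{\Delta\sqrt{L_h}}{\epsilon^{3/2}}\,\cW(\epsilon)\ \le\ \mathcal T_{\rm FOSP}\ \le\ \widetilde\cO\Big(\frac{\Delta\sqrt{L_h}}{\epsilon^{3/2}}\,\cW(\epsilon)\Big).
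\]
Algorithm~\ref{alg:main} attains the upper bound, and the hidden factor is polylogarithmic in $L_g/\mu$ and $K$. For fixed constants, $\mathcal T_{\rm FOSP}=\widetilde\Theta(\epsilon^{-7/4}\,t^\star(\epsilon))$.
\end{theorem}

\begin{theorem}\label{thm:global}
(Global) Fix $L_g,L_h,\sigma,\nu,\Delta_{\max}>0$, and consider the instances of Assumptions~\ref{as:main} and~\ref{as:dom} with any $\Delta\le\Delta_{\max}$ and $\eapp\ge0$. For all small enough $\epsilon$, uniformly in $N$ and the $t_i$,
\[
\mathcal T_{\rm Global}=\widetilde\Theta\big(\epsilon^{-3/4}\,t^\star(\epsilon)\big).
\]
The lower bound has no logarithmic loss, and already holds for $\eapp=0$ and $\Delta=6\epsilon$.
\end{theorem}

\textbf{Comparison to the synchronous setting:} We call a method \emph{synchronous} if it fixes a subset of agents and works in rounds, each of which waits for one gradient from every member. The subset, the query points and the update rule are arbitrary.

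\begin{corollary}\label{cor}
Fix the problem constants and either criterion.
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item For every split of a federation into two groups, the minimax time of the better group is at most $\widetilde\cO(\epsilon^{-7/32})$ times that of the federation. The same bound holds for the best synchronous method.
\item Both bounds are attained when one agent has time $1$ and $\lceil\epsilon^{-2}\rceil$ agents have time $\epsilon^{-7/4}$. Here $\mathcal T_{\rm FOSP}=\widetilde\Theta(\epsilon^{-105/32})$ and $\mathcal T_{\rm Global}=\widetilde\Theta(\epsilon^{-73/32})$. The fast agent alone, the slow agents alone, and every synchronous method need $\Omega(\epsilon^{-7/2})$ for FOSP and $\Omega(\epsilon^{-5/2})$ for global convergence.
\item The harmonic times $\bar t\,\epsilon^{-7/2}$ and $\bar t\,\epsilon^{-5/2}$ are lower bounds for every federation, up to constants. They are attainable up to logarithms exactly when $T(n)=\widetilde\cO(\bar t\,\epsilon^{-7/4}n^{1/8})$ uniformly over $1\le n\le\epsilon^{-2}$. For equal speeds, this means $N=\widetilde\cO(\epsilon^{-7/4})$.
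\end{enumerate}
\end{corollary}

Algorithm~\ref{alg:main} waits for each of its batches. Its gain therefore comes from letting agents report at different rates, and does not require stale gradients.

\section{Discussions}

\textbf{Conclusions:} Under a Lipschitz Hessian, the worth of a federation depends on its whole collection curve $T(n)$, through the single number $t^\star(\epsilon)$. The exponent $1/8$ has a simple origin. A batch of size $n$ measures curvature to accuracy $\lambda=n^{-1/4}$, and the number of measurements needed at that accuracy is proportional to $\sqrt\lambda$. In Corollary~\ref{cor}(b), the fast agent has a vanishing share of the total throughput, and still reduces the optimal time polynomially.

\textbf{Limitations and future work directions:} (i) As in \citet{tsr}, the hard instances are smooth functions with noisy gradients. The lower bounds do not apply to methods that use further structure of the Markov decision process. (ii) The logarithmic overhead is large, and the server solves a semidefinite program in each iteration. Algorithm~\ref{alg:main} establishes the rate, but we do not propose it as a practical method and have run no experiments. (iii) Communication costs and heterogeneous environments are not treated.

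\appendix

\section{Comparison to the Synchronous Setting}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{thm:fosp} and~\ref{thm:global}, it suffices to compare values of $t^\star$. Put $n_\epsilon\coloneqq\epsilon^{-7/4}$. Every federation satisfies
\begin{equation}\label{eq:sand}
\epsilon^{7/32}\,T(n_\epsilon)\ \le\ t^\star\ \le\ 2T(n_\epsilon).
\end{equation}
The left side is the term $n=n_\epsilon$. For the right side, use monotonicity if $n\le n_\epsilon$. If $n_\epsilon<n\le\epsilon^{-2}$, use $T(n)\le2(n/n_\epsilon)T(n_\epsilon)$ and $n^{7/8}\le n_\epsilon$.

For $k$ agents with a common time $t$, we have $T(n)=t\lceil n/k\rceil$. The terms $n=1$ and $n=\epsilon^{-2}$, together with \eqref{eq:sand}, give
\begin{equation}\label{eq:equal}
t^\star\asymp t\,(1+n_\epsilon/k).
\end{equation}
A synchronous method on $k$ agents whose largest time is $t$ is an algorithm for this federation. Conversely, Algorithm~\ref{alg:main} for this federation can be run synchronously. So \eqref{eq:equal} also governs synchronous methods.

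(a) One of the two groups supplies at least $n_\epsilon/2$ gradients in time $T(n_\epsilon)$. By \eqref{eq:T} and \eqref{eq:sand}, its own value of $t^\star$ is at most $4T(n_\epsilon)\le4\epsilon^{-7/32}t^\star$.

For synchronous methods we follow the harmonic-sum argument of \citet{bt}. Sort the times, and let $k'$ be the number of agents with $t_i\le T(n_\epsilon)$. If $k'\ge n_\epsilon$, then $t_{k'}(1+n_\epsilon/k')\le2T(n_\epsilon)$. Otherwise,
\[
n_\epsilon\le\sum_{i\le k'}\frac{T(n_\epsilon)}{t_i}\le(1+\ln n_\epsilon)\,T(n_\epsilon)\max_{k\le k'}\frac k{t_k},
\]
so some $k$ has $t_k(1+n_\epsilon/k)\le(2+\ln n_\epsilon)T(n_\epsilon)$. Now apply \eqref{eq:sand}.

(b) Here $T(n)=\min\{\lceil n\rceil,n_\epsilon\}$ for $n\le\epsilon^{-2}$, so $t^\star\asymp n_\epsilon^{7/8}=\epsilon^{-49/32}$. By \eqref{eq:equal}, the value is $\Omega(n_\epsilon)$ for the fast agent alone, for the slow agents alone, and for every synchronous subset containing a slow agent.

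(c) The term $n=\epsilon^{-2}$ and \eqref{eq:T} give $t^\star\ge\bar t\,n_\epsilon$. The stated condition says that $t^\star=\widetilde\cO(\bar t\,n_\epsilon)$. For equal speeds, use \eqref{eq:equal}.
\end{proof}

\section{Theoretical Proofs}

\subsection{Assumptions}

\begin{assumption}\label{as:main}
The constants $L_g,L_h,\sigma,\Delta$ are positive, and the following hold.
\begin{enumerate}
\item $\nabla J$ is $L_g$-Lipschitz and $\nabla^2J$ is $L_h$-Lipschitz on $\R^d$.
\item $\E\,g(\theta,\tau)=\nabla J(\theta)$ and $\E\|g(\theta,\tau)-\nabla J(\theta)\|^2\le\sigma^2$ for all $\theta$.
\item $J^\star-J(\theta_0)\le\Delta$.
\end{enumerate}
\end{assumption}

These conditions hold when rewards are bounded and $\log\pi_\theta(a|s)$ has a bounded gradient and a bounded, Lipschitz Hessian \citep[Section~2.1]{tsr}. Truncating trajectories adds a geometrically small bias. It can be absorbed in the tolerance of $\Est$, and we ignore it.

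\begin{assumption}\label{as:dom}
(Weak gradient domination) $\|\nabla J(\theta)\|\ge\nu\,(J^\star-J(\theta)-\eapp)$ whenever $J^\star-J(\theta)\le2\Delta$.
\end{assumption}

\citet{lan} use this inequality for all $\theta$, with $\nu=\mu_F/M_g$ and $\eapp=\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$ in their notation. We impose it only on a superlevel set. For bounded $J$, the version on all of $\R^d$ already forces every policy to be $\eapp$-optimal \citep{vac}.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:est}
Given the past, $\|\Est(\theta',e)-\nabla J(\theta')\|\le e$ with probability at least $1-\beta$. The call takes time $\cO(\ln(1/\beta))\,T(\sigma^2/e^2)$. If both estimates in \eqref{eq:look} are accurate, then $\|\Look(v,\delta)-Hv\|\le\delta\|v\|$. This call takes time $\cO(\ln(1/\beta))\,T(\sigma^2L_h^2/\delta^4)$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, each group mean is within $e/3$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\beta$. Then an admissible mean exists, and every admissible mean is within $2e/3$ of an accurate one. By Taylor's theorem, the error of $\Look$ is at most $\|v\|(L_hh/2+\delta/2)=\delta\|v\|$. The times follow from \eqref{eq:T}.
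\end{proof}

\begin{lemma}[{\citealp[Theorem~9.24]{od}}]\label{lem:od}
If $Y$ is a nonconstant polynomial of degree at most $k$ in independent uniform signs, then $\Pr(Y>\E Y)\ge e^{-2k}/4$.
\end{lemma}

\subsection{Key Lemmas for the Upper Bounds}

\begin{lemma}\label{lem:solver}
(Multilevel solver) Let $0\preceq A\preceq I$, and use the parameters \eqref{eq:par}. Suppose that every call made by Algorithm~\ref{alg:solver} satisfies $\|\sM_i(v)-Av\|\le c_0\lambda_i\|v\|$. Then for $0\le j\le\ell$,
\begin{equation}\label{eq:S}
\|b-(A+\lambda_jI)\sS_j(b)\|\ \le\ 50wc_0\,\lambda_j\,\|(A+\lambda_jI)^{-1}b\|.
\end{equation}
Whatever the calls return, if each call of $\sM_i$ costs at most $2^i\kappa$, then $\sS_\ell$ costs at most $1440w^3\,2^\ell\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: the error-free recursion.} For $a\in[0,1]$, let $p_0\coloneqq1$ and $q_j\coloneqq1-ap_j$, where for $j\ge1$
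\[
\hat p_j\coloneqq4p_{j-1}q_{j-1},\qquad\hat q_j\coloneqq1-a\hat p_j=(2q_{j-1}-1)^2,\qquad
p_j\coloneqq\begin{cases}\hat p_j,&j<j_0,\\ \hat p_j+\dfrac{\hat q_j}{a+\lambda_{j-j_0}},&j\ge j_0.\end{cases}
\]
By induction, $0\le q_j\le\hat q_j\le1$ and $0\le\hat p_j\le p_j\le4p_{j-1}+4^{j-j_0}$. Hence $p_j\le4^j(1+j4^{-j_0})\le2\cdot4^j$. For $a\le\lambda_j$, it follows that
\[
p_j\ \ge\ 4^j\prod_{i<j}q_i\ \ge\ 4^j\Big(1-2a\sum_{i<j}4^i\Big)\ \ge\ \frac{4^j}3 .
\]
Let $\Sigma_j\coloneqq\sum_{i\le j}p_i$. We claim that
\begin{equation}\label{eq:pre}
1/12\ \le\ (a+\lambda_j)\,\Sigma_j(a)\ \le\ w\qquad\text{on }[0,1].
\end{equation}
For the lower bound, take the largest $i\le j$ with $a\le\lambda_i$. Then $a+\lambda_j\ge\lambda_i/4$ and $p_i\ge4^i/3$. For the upper bound, sum the inequalities $(a+\lambda_j)p_i\le1+2\cdot4^{i-j}$.

\emph{Step 2: the induction hypothesis.} Let $e_0\coloneqq0$ and $e_j\coloneqq(1+2\eta)e_{j-1}+3c_0$. Since $(1+2\eta)^\ell\le4/3$, we have $e_j\le4wc_0=4^{-j_0}\eta$. We prove \eqref{eq:S} by induction on $j$, jointly with the statement that $E\coloneqq\sP_j(b)-p_j(A)b$ satisfies
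\begin{equation}\label{eq:P}
\|E\|\le e_j4^j\|b\|,\qquad\|AE\|\le\eta\|b\|.
\end{equation}
For $j=0$ we have $E=0$.

\emph{Step 3: \eqref{eq:P} at levels $0,\dots,j$ implies \eqref{eq:S} at level $j$.} Write $B=A+\lambda_jI$, $z^*=B^{-1}b$ and $\rho_k=b-Bz_k$. Then $b_k=\rho_k+\zeta_k$, where
\[
\|\zeta_k\|\le c_0\lambda_j\|z_k\|\le c_0(\lambda_j\|z^*\|+\|\rho_k\|).
\]
The errors $E_i=\sP_i(b_k)-p_i(A)b_k$ satisfy $\|BE_i\|\le2\eta\|b_k\|$ by \eqref{eq:P}, and
\[
\rho_{k+1}=\Big(I-\frac{B\,\Sigma_j(A)}w\Big)b_k-\zeta_k-\frac1w\sum_{i\le j}BE_i .
\]
Using \eqref{eq:pre} and $c_0\le\eta$, we obtain
\[
\|\rho_{k+1}\|\le\Big(1-\frac1{12w}+2\eta\Big)\|\rho_k\|+2\|\zeta_k\|\le\Big(1-\frac1{24w}\Big)\|\rho_k\|+2c_0\lambda_j\|z^*\|.
\]
Thus $\|\rho_{n_0}\|\le\exp(-10w)\|b\|+48wc_0\lambda_j\|z^*\|$. We have $1/c_0\le400\cdot2^{24}w^8$ and $w\ge4$, which gives $\exp(-10w)\le c_04^{-\ell}$. As $\|b\|\le2\|z^*\|$, this proves \eqref{eq:S}.

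\emph{Step 4: both statements below level $j$ imply \eqref{eq:P} at level $j$.} All bounds are homogeneous, so we write them for $\|b\|=1$. Let $P=p_{j-1}(A)$ and $V=I-2AP$. These commute with $A$, and $\|V\|\le1$, $\|AP\|\le1$, $\|P\|\le2\cdot4^{j-1}$. Let $E'$ and $E''$ be the errors of the two calls of $\sP_{j-1}$. Then $x_1=2Pb+2E'$ has norm at most $2\cdot4^j$. The input of the second call is
\[
b-\sM_j(x_1)=Vb-2AE'+\zeta,\qquad\|\zeta\|\le2c_0,
\]
and has norm at most $1+4\eta$. Since $2P(I+V)=\hat p_j(A)$, we get
\[
x_2=\hat p_j(A)b+\hat E,\qquad\hat E=2VE'+2P\zeta+2E''.
\]
Consequently,
\[
\|\hat E\|\le4^j\big[(1+2\eta)e_{j-1}+2c_0\big]=4^j(e_j-c_0),\qquad
\|A\hat E\|\le2\eta+4c_0+2\eta(1+4\eta)\le\tfrac12 .
\]
If $j<j_0$, then $E=\hat E$ and $\|AE\|\le\|E\|\le4^je_j\le\eta$, as required.

If $j\ge j_0$, put $\lambda'=\lambda_{j-j_0}$. As $\|x_2\|\le3\cdot4^j$, the input of $\sS_{j-j_0}$ is $b'=\hat q_j(A)b-A\hat E+\zeta'$ with $\|\zeta'\|\le3c_0$. In particular, $\|b'\|\le2$. By \eqref{eq:S}, the output is $(A+\lambda'I)^{-1}(b'+\zeta'')$ with $\|\zeta''\|\le100wc_0$. Therefore
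\[
E=(A+\lambda'I)^{-1}\big(\lambda'\hat E+\zeta'+\zeta''\big).
\]
The vector in parentheses has norm at most $4^{j_0}(e_j-c_0)+103wc_0\le4^{j_0}e_j$. This gives $\|E\|\le4^je_j$ and $\|AE\|\le4^{j_0}e_j\le\eta$, which completes the induction.

\emph{Step 5: cost.} Let $C_j$ and $D_j$ be the costs of $\sP_j$ and $\sS_j$, with $C_0=0$ and $D_j=0$ for $j<0$. Then
\[
C_j\le2C_{j-1}+2\cdot2^j\kappa+D_{j-j_0},\qquad D_j\le n_0\Big(2^j\kappa+\sum_{i\le j}C_i\Big).
\]
Since $6n_0w=1440w^3\le2^{j_0}$, induction gives $C_j\le3j\,2^j\kappa$ and $D_j\le6n_0w\,2^j\kappa$.
\end{proof}

\begin{lemma}\label{lem:ascent}
(Ascent or stationarity) Suppose that parts 1 and 2 of Assumption~\ref{as:main} hold and that $\mu\le L_g$. Let $\beta_0\in(0,1/3]$. For a suitable $\beta$, Algorithm~\ref{alg:main} takes time $\widetilde\cO(K\,\cW(\epsilon))$, where the hidden factor is polynomial in $\ell$ and $\ln(K/\beta_0)$. With probability at least $1-\beta_0$, its output $\hat\theta$ and its input $\theta_{\rm in}$ satisfy one of the following:
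\begin{enumerate}[label=(\roman*)]
\item $\|\nabla J(\hat\theta)\|\le\epsilon$ and $J(\hat\theta)\ge J(\theta_{\rm in})-\mu r^2/6$;
\item $J(\hat\theta)>J(\theta_{\rm in})+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an iteration in which all estimates are accurate. Then $H\in\cK$ by Lemma~\ref{lem:est}. Since $\|\hat g-\nabla J(\theta)\|\le\mu r/8$ and $L_hr=\mu/4$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
J(\theta+v)-J(\theta)\ \ge\ \langle\hat g,v\rangle-\tfrac12v^\top Hv-\tfrac16\mu r^2\qquad\text{for }\|v\|\le r.
\end{equation}

\emph{Case 1: some $M\in\cK$ satisfies $M\succeq-\mu I$.} By the definition of $\cK$, Lemma~\ref{lem:solver} applies to the recorded run with $A=(M+\mu I)/\Lambda$. With $z^*=(M+2\mu I)^{-1}\hat g$, it gives $\|\hat g-(M+2\mu I)z\|\le\mu\|z^*\|/100$. This implies $\|z-z^*\|\le\|z^*\|/100$, so the residual is at most $\mu\|z\|/99$. The last recorded call gives $\|(M-H)z\|\le2c_0\mu\|z\|$. Hence
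\[
\|\hat g-(H+2\mu I)z\|\le\tfrac18\mu\|z\|,\qquad z^\top Hz\ge-\tfrac98\mu\|z\|^2 .
\]
In particular, $\langle\hat g,z\rangle\ge z^\top Hz+\frac{15}8\mu\|z\|^2\ge0$. For $v=\alpha z$ with $0\le\alpha\le1$, we deduce
\[
\langle\hat g,v\rangle-\tfrac12v^\top Hv\ \ge\ \alpha^2\big(\tfrac12z^\top Hz+\tfrac{15}8\mu\|z\|^2\big)\ \ge\ \tfrac{21}{16}\mu\|v\|^2 .
\]
If $\|z\|>r$, then by \eqref{eq:taylor} the step increases $J$ by at least $\mu r^2$. If $\|z\|\le r$, the final step loses at most $\mu r^2/6$, and
\[
\|\nabla J(\theta+z)\|\le\|\nabla J(\theta)-\hat g\|+\|\hat g-Hz\|+\tfrac12L_hr^2\le\big(\tfrac18+\tfrac{17}8+\tfrac18\big)\mu r\le\epsilon .
\]

\emph{Case 2: there is no such $M$.} A sample $u$ from $X$ satisfies $\E[u^\top Hu]=\tr(XH)<-\mu$. Apply Lemma~\ref{lem:od} to $-u^\top Hu$, the constant case being trivial. It shows that $u^\top Hu\le-\mu$ with probability at least $1/220$. Except with probability $\beta$, some sample has this property, and such a sample passes the test. Every sample that passes has $u^\top Hu\le-\mu/2$. By \eqref{eq:taylor}, the step increases $J$ by at least $\mu r^2/4-\mu r^2/6=\mu r^2/12$.

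So a return in line~\ref{line:ret} gives (i), and $K$ complete iterations give (ii). By Lemma~\ref{lem:solver} with unit costs, there are $\cO(K(w^32^\ell+\ln(1/\beta)))$ calls of $\Est$. A union bound gives total failure probability at most $\beta_0$ for some $\beta$ with $\ln(1/\beta)=\cO(\ell+\ln(K/\beta_0))$.

It remains to bound the time. Put $\lambda=\Lambda\lambda_j\in[\mu,8L_g]$, so that $2^{\ell-j}=\sqrt{\lambda/\mu}$. By Lemma~\ref{lem:est} and \eqref{eq:T}, a call of $\sM_j$ takes time $\cO(c_0^{-4}\ln(1/\beta))\,T(\sigma^2L_h^2/\lambda^4)$. A term of the form in $\cW$ with $L_g<\lambda\le8L_g$ is at most $\sqrt8$ times the term with $\lambda=L_g$. We may therefore take $2^\ell\kappa=\cO(c_0^{-4}\ln(1/\beta))\,\cW(\epsilon)$ in Lemma~\ref{lem:solver}, where $1/c_0=\cO(w^8)$. The other $\cO(\ln(1/\beta))$ calls of an iteration each take time $\widetilde\cO(T(\sigma^2/\epsilon^2))$, and $T(\sigma^2/\epsilon^2)$ is the term $\lambda=\mu$ of $\cW(\epsilon)$.
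\end{proof}

\subsection{Key Lemmas for the Lower Bounds}

In this subsection we minimize, and $C\ge1$ denotes a large absolute constant. Fix three smooth functions on $\R$.
\begin{itemize}
\item $\Psi$ is nondecreasing, with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$.
\item $\Phi$ is nonnegative, with $0\le\Phi'\le46$, $\Phi'=46$ on $[-47,47]$, and $\Phi'=0$ outside $[-48,48]$.
\item $\vartheta$ is convex, with $\vartheta(z)=z^2/2$ for $|z|\le2B$ and $\vartheta''(z)=0$ for $|z|\ge2B+1$. Here $B\coloneqq46+\sup\Psi'\cdot\sup\Phi$.
\end{itemize}
For an integer $m\ge1$, let $\varphi(z)\coloneqq m^6\vartheta(z/m^2)$. This is a spring of stiffness $m^2$ whose force saturates:
\begin{equation}\label{eq:phi}
|\varphi'|\le Cm^4,\qquad0\le\varphi''\le Cm^2,\qquad|\varphi'''|\le C.
\end{equation}
For a block $x=(x_0,\dots,x_m)$, put $y_j\coloneqq x_j/\sqrt{m_j}$, where $m_0=m_m=m$ and $m_j=1$ otherwise. Define
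\[
Q(x)\coloneqq\tfrac12\|x\|^2+\sum_{j=1}^m\varphi(y_j-y_{j-1}).
\]
This function is nonnegative and $1$-strongly convex. Write $\mathbf e_j$ for the coordinate vectors.

\begin{lemma}\label{lem:block}
(One block) Let $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le B$. The solution $x^\circ$ of $\nabla Q(x^\circ)=\alpha\mathbf e_0+\alpha'\mathbf e_m$ satisfies $\|x^\circ\|\le\alpha+\alpha'$ and $x^\circ_m\ge(\alpha+\alpha')/23$.
\end{lemma}
\begin{proof}
The norm bound follows from strong convexity and $\nabla Q(0)=0$. It gives $|y_j-y_{j-1}|\le2B$. So $x^\circ$ also solves the nonsingular linear system obtained by replacing $\varphi(z)$ with $m^2z^2/2$. By linearity and reflection symmetry, it suffices to show that this system, with right-hand side $\mathbf e_0$, has $x_0\ge x_m\ge1/23$.

Write the equations in the variables $y$. Summing them over $i\ge j$, and over all $i$, gives
\[
m^2(y_{j-1}-y_j)=\sum_{i\ge j}m_iy_i\quad(1\le j\le m),\qquad\sum_{i=0}^mm_iy_i=\sqrt m .
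\]
By backward induction, all $y_j$ have the sign of $y_m$, and $|y_j|$ is nonincreasing in $j$. The last equation shows that they are positive. Then $y_{j-1}\le(1+2/m)y_j$, so $y_0\le e^2y_m$ and $\sqrt m\le3me^2y_m$. Hence $x_0\ge x_m=\sqrt m\,y_m\ge1/(3e^2)>1/23$.
\end{proof}

For $x=(x^1,\dots,x^S)\in\R^D$ with $D=(m+1)S$, set $x^0_m\coloneqq1$ and define
\[
f(x)\coloneqq\sum_{i=1}^S\big[Q(x^i)-\Psi(x^{i-1}_m)\,\Phi(x^i_0)\big],\qquad G(x)\coloneqq f(x)-\tfrac12\|x\|^2 .
\]
Number the coordinates $1,\dots,D$ block by block. Let $\omega\coloneqq-\min_{x\in\R^{m+1}}[Q(x)-\Phi(x_0)]$, so that $1\le\Phi(0)\le\omega\le\sup\Phi$.

\begin{lemma}\label{lem:chain}
(The chain)
\begin{enumerate}[label=(\alph*)]
\item $G\ge-CS$, $\|\nabla G\|_\infty\le Cm^4$, $\|\nabla^2G\|\le Cm^2$ and $\|\nabla^3G\|\le C$.
\item If $x$ is supported on the first $j$ coordinates, then $\nabla G(x)$ is supported on the first $j+1$.
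\item If $\|\nabla f(x)\|<1$, then $x^i_m\ge1$ for all $i$, and $f(x)-\min f\le\frac12\|\nabla f(x)\|^2$.
\item $\min f=-\omega S$, and $f(x)-\min f\ge\omega\cdot|\{1\le i\le S:x^{i-1}_m\le1/2\}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each term of $G$ depends on at most two consecutive coordinates, and each coordinate occurs in at most two terms. So (a) follows from \eqref{eq:phi}, and (b) from $\varphi'(0)=\Psi(0)=\Psi'(0)=0$.

Suppose that $\|\nabla f(x)\|<1$. The gradient in block $i$ is $\nabla Q(x^i)-\alpha\mathbf e_0-\alpha'\mathbf e_m$, where
\[
\alpha=\Psi(x^{i-1}_m)\Phi'(x^i_0),\qquad\alpha'=\Psi'(x^i_m)\Phi(x^{i+1}_0),
\]
and $\alpha'=0$ if $i=S$. Strong convexity gives $\|x^i-x^\circ\|<1$, with $x^\circ$ as in Lemma~\ref{lem:block}. If $x^{i-1}_m\ge1>x^i_m$, then $x^\circ_m<2$, so $\alpha+\alpha'<46$ and $|x^i_0|<47$. But then $\alpha=46$, a contradiction. By induction, $x^i_m\ge1$ for all $i$.

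It follows that in every block $\alpha'=0$, $\alpha\le46$, and hence $|x^i_0|<47$. At $x$, the function $f$ thus has the same value and gradient as $\sum_i\widetilde Q(x^i)$, where $\widetilde Q(x)\coloneqq Q(x)-\Phi(0)-46x_0$ is $1$-strongly convex. Therefore $f(x)-S\min\widetilde Q\le\frac12\|\nabla f(x)\|^2$. The function $f$ is coercive, and the same identification at a minimizer gives $\min f=S\min\widetilde Q$. The case $S=1$ shows that $\min\widetilde Q=-\omega$.

Finally, every summand of $f$ is at least $-\omega$, and summand $i$ is nonnegative if $x^{i-1}_m\le1/2$.
\end{proof}

\textbf{Rotation.} From now on $S$ is even. Let $U\in\R^{d\times D}$ have orthonormal columns. Fix a smooth $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[4,\infty)$. For $x\in\R^d$, define
\[
\chi(x)\coloneqq\psi(\|x\|^2/R^2)\,x,\qquad y(x)\coloneqq U^\top\chi(x),\qquad F_U(x)\coloneqq\tfrac12\|x\|^2+G(y(x)),
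\]
where $R$ is a large absolute multiple of $m^4D$. We have $\|\chi\|\le2R$ and $\|\nabla^k\chi\|\le CR^{1-k}$ for $k=1,2,3$. After enlarging $C$, the chain rule and Lemma~\ref{lem:chain}(a) give $\|\nabla^2F_U\|\le Cm^2$ and $\|\nabla^3F_U\|\le C$.

For $\|x\|\ge R$, we have $\|\nabla F_U(x)\|\ge1$ and $F_U(x)\ge0$. For $\|x\|<R$, we have $F_U(x)=f(U^\top x)+\frac12\|x-UU^\top x\|^2$. So $\min F_U=-\omega S$ and $F_U(0)\le0$. Call $x$ \emph{unfinished} if $|y_l(x)|\le1/2$ for all $l\ge D/2$. Lemma~\ref{lem:chain} yields
\begin{align}
\|\nabla F_U(x)\|<1\ &\Longrightarrow\ F_U(x)-\min F_U\le\tfrac12\|\nabla F_U(x)\|^2,\label{eq:pl}\\
x\text{ unfinished}\ &\Longrightarrow\ \|\nabla F_U(x)\|\ge1\ \text{ and }\ F_U(x)-\min F_U\ge\omega S/2.\label{eq:unf}
\end{align}

\textbf{Noise.} Fix $p\in(0,1]$ and $q\in(0,1/2]$. Given $y=y(x)$, let $j$ be the last index with $|y_j|>q$, or $0$ if there is none. Let $\bar g\coloneqq\nabla G(y_1,\dots,y_j,0,\dots,0)$. With independent $\xi\sim{\rm Bernoulli}(p)$ and $\xi'\sim{\rm Bernoulli}(q)$, the reply to the query $x$ is
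\begin{equation}\label{eq:oracle}
x+\nabla\chi(x)^\top U\Big[\bar g+\Big(\frac\xi p-1\Big)\bar g_{j+1}\mathbf e_{j+1}+\frac{\xi'}q\big(\nabla G(y)-\bar g\big)\Big],
\end{equation}
where the middle term is absent if $j=D$. The first coin hides the next coordinate. The second hides the small leak from later coordinates, which is present because $\varphi$ is not flat at $0$. The reply is unbiased for $\nabla F_U(x)$. By Lemma~\ref{lem:chain}(a), its variance is at most
\begin{equation}\label{eq:var}
Cm^8(1/p-1)+Cm^4Dq .
\end{equation}

\begin{lemma}\label{lem:progress}
(Slow progress) Let $W\coloneqq T(1/(2p))$. For every small enough $q$ there is a dimension $d$ with the following property. For every algorithm with deadline $DW/20$, there is a $U$ for which the output is unfinished with probability greater than $1/3$.
\end{lemma}
\begin{proof}
Draw $U$ uniformly. It suffices to bound the probability averaged over $U$. The algorithm forms at most $n^*\coloneqq1+\sum_i(1+DW/t_i)$ points, counting its output. We draw the coins of a job when it completes, and process simultaneous events in a fixed order.

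\emph{An ideal run.} Keep a counter $k$, initially $0$. A job that starts when the counter equals $k_0$ is answered by \eqref{eq:oracle} with $\xi'=0$ and with the coordinates of $y$ beyond $k_0$ set to zero. On its completion, the counter becomes $\max\{k,\min\{k_0+\xi,D\}\}$.

By Lemma~\ref{lem:chain}(b), this reply involves only the first $k_0$ columns of $U$ if $\xi=0$, and at most one more if $\xi=1$. We may therefore draw each column when the counter reaches it. If a point $x$ is formed at counter value $k$, then each column $l>k$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-D$. Hence
\[
\Pr(|y_l(x)|>q)\le\frac{4R^2}{(d-D)q^2}.
\]
Take $q\le1/(40n^*)$, and then take $d$ large. With probability at least $19/20$, all coins $\xi'$ vanish, and every point satisfies $|y_l|\le q$ beyond the counter value at which it was formed. On this event, the real and ideal runs coincide, by induction over the replies. Their output is then unfinished if the counter is below $D/2$.

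\emph{Speed of the counter.} Let $\tau_k$ be the time at which the counter reaches $k$. Call $k<D/2$ \emph{fast} if $\tau_{k+1}<\tau_k+W<\infty$. This requires $\xi=1$ for some job that starts after the counter reaches $k$ and completes before $\tau_k+W$. By the definition of $T$, there are fewer than $1/(2p)$ such jobs. Each has a fresh coin, so $k$ is fast with probability at most $1/2$.

If $\tau_{D/2}\le DW/20$, then at least $9/10$ of the $D/2$ indices are fast. By Markov's inequality, this has probability at most $5/9$. The output is thus unfinished with probability at least $1-5/9-1/20>1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fosp} (FOSP)}\label{app:fosp}

\emph{Upper bound.} Apply Lemma~\ref{lem:ascent} with $\beta_0=1/3$. Alternative (ii) contradicts $J^\star-J(\theta_0)\le\Delta$. The condition on $\epsilon$ gives $\mu\le L_g$ and $K=\cO(\Delta\sqrt{L_h}\,\epsilon^{-3/2})$.

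\emph{Lower bound.} Fix $\lambda\in[\mu,L_g]$, and put
\[
\epsilon'\coloneqq2\epsilon,\quad a\coloneqq\sqrt{\frac{C\epsilon'}{L_h}},\quad\mu'\coloneqq\sqrt{CL_h\epsilon'},\quad m\coloneqq\max\Big\{1,\Big\lfloor\sqrt{\lambda/\mu'}\Big\rfloor\Big\},\quad\frac1p\coloneqq1+\frac{\sigma^2}{2C\epsilon'^2m^8}.
\]
Let $S$ be the largest even integer with $\epsilon'a\omega S\le\Delta$. If $c$ is small, then $\mu'\le L_g$ and $S\ge2$. Hence $\epsilon'a\omega S\ge\Delta/2$ and $S\asymp\Delta\sqrt{L_h}\,\epsilon^{-3/2}$. Define
\[
J(\theta)\coloneqq-\epsilon'a\,F_U(\theta/a),\qquad\theta_0\coloneqq0,\qquad J^\star\coloneqq\max J,
\]
and let the stochastic gradient be $-\epsilon'$ times the reply \eqref{eq:oracle} at $x=\theta/a$.

This is an instance of Assumption~\ref{as:main}. The Hessian has Lipschitz constant at most $C\epsilon'/a^2=L_h$. The gradient has Lipschitz constant at most $Cm^2\epsilon'/a=m^2\mu'\le L_g$. The initial gap is at most $\epsilon'a\omega S\le\Delta$. By \eqref{eq:var}, the variance is at most $\sigma^2$ when $q$ is small.

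By \eqref{eq:unf} and Lemma~\ref{lem:progress}, for each algorithm with deadline $(m+1)S\,T(1/(2p))/20$ there is a $U$ such that, with probability greater than $1/3$, the output satisfies
\begin{equation}\label{eq:fail}
\|\nabla J(\theta)\|\ge2\epsilon\qquad\text{and}\qquad J^\star-J(\theta)\ge\Delta/4 .
\end{equation}
We have $m\asymp\sqrt{\lambda/\mu}$, and so $\epsilon'^2m^8\asymp\lambda^4/L_h^2$. By \eqref{eq:T}, this deadline is
\[
\Omega\Big(\frac{\Delta\sqrt{L_h}}{\epsilon^{3/2}}\,\sqrt{\frac\lambda\mu}\ T\Big(\frac{\sigma^2L_h^2}{\lambda^4}\Big)\Big).
\]
Taking the supremum over $\lambda$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:global} (Global)}

\emph{Upper bound.} Enlarge the fixed constants so that $L_h\ge\nu^3\Delta_{\max}$ and $L_g^2\ge L_h\nu\Delta_{\max}$. Put $\Delta_k\coloneqq2^{-k}\Delta$ and $\epsilon_k\coloneqq\nu\Delta_k/2$. For $k=0,1,\dots$, as long as $\Delta_k>\epsilon$, run Algorithm~\ref{alg:main} from $\theta_k$ with gap bound $\Delta_k$ and target $\epsilon_k$. Call its output $\theta_{k+1}$. There are $\cO(\log(1/\epsilon))$ stages. Choose $\beta_0$ so that the conclusion of Lemma~\ref{lem:ascent} holds in all of them with probability at least $2/3$.

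Stage $k$ decreases $J$ by at most $\epsilon_k^{3/2}/(96\sqrt{L_h})\le\Delta_k/2$. Hence $J^\star-J(\theta_k)\le2\Delta$ for all $k$, and Assumption~\ref{as:dom} applies to every $\theta_k$. We claim that $J^\star-J(\theta_k)-\eapp\le\Delta_k$, which is true for $k=0$. If stage $k$ ends in alternative (i), gradient domination gives the bound $\epsilon_k/\nu=\Delta_{k+1}$ for $\theta_{k+1}$. If it ends in alternative (ii), the left side becomes negative. This proves the claim, so the last point meets the criterion.

Stage $k$ has $\cO(\Delta_k^{-1/2})$ iterations, and $\cW$ is nonincreasing. The total time is therefore
\[
\widetilde\cO\big(\epsilon^{-1/2}\,\cW(\nu\epsilon/2)\big)=\widetilde\cO\big(\epsilon^{-3/4}\,t^\star(\epsilon)\big).
\]

\emph{Lower bound.} Use the instance of Appendix~\ref{app:fosp} with gap bound $\Delta=6\epsilon$ and stationarity target $6\nu\epsilon$, so that $\epsilon'=12\nu\epsilon$. The condition of Theorem~\ref{thm:fosp} holds for small $\epsilon$.

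We check Assumption~\ref{as:dom} with $\eapp=0$. Let $J^\star-J(\theta)\le12\epsilon$. If $\|\nabla F_U(\theta/a)\|\ge1$, then $\|\nabla J(\theta)\|\ge12\nu\epsilon\ge\nu(J^\star-J(\theta))$. Otherwise, \eqref{eq:pl} gives $J^\star-J(\theta)\le\frac a2\|\nabla J(\theta)\|$, and $a\le2/\nu$ for small $\epsilon$.

By \eqref{eq:fail}, the gap of the output is at least $3\epsilon/2$ with probability greater than $1/3$, unless the deadline is
\[
\Omega\big(\epsilon^{-1/2}\,\cW(6\nu\epsilon)\big)=\Omega\big(\epsilon^{-3/4}\,t^\star(\epsilon)\big).
\]
This completes the proof.\qed

\end{document}
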